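\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\size}[1]{\langle #1\rangle}
\newcommand{\tv}[2]{d_{\mathrm{TV}}(#1,#2)}
\newcommand{\coor}{\textsf{Coordinate Oracle}}
\newcommand{\subc}{\textsf{Subcube Oracle}}
\newcommand{\gen}{\textsf{General Oracle}}
\newcommand{\BIS}{\textup{\#BIS}}

\title{Identity Testing versus Sampling\\ with Coordinate and Subcube Conditional Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

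\begin{document}
\maketitle

\begin{abstract}
We ask when identity testing with conditional samples can be done in polynomial time. The visible distribution is given by efficiently computable unnormalized weights with polynomially bounded logarithms, and the hidden distribution is arbitrary. Previous efficient testers apply to visible distributions that can be sampled efficiently. We study whether this is necessary.

For the \coor{}, together with full samples, we prove an equivalence. Consider any family of balanced distributions that is closed under pinnings and products. It has a polynomial-time approximate sampler if and only if the larger family obtained by adding constants to the weights has a polynomial-time identity tester. For the \subc{}, in contrast, we give a polynomial-time tester for every log-supermodular distribution with explicitly described support, although sampling from this class is \BIS-hard.

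These results answer a question of Blanca, Chen, \v{S}tefankovi\v{c} and Vigoda about the ferromagnetic Ising model at all temperatures. With the \subc{}, models of polynomial width with arbitrary fields can be tested in polynomial time. With the \coor{}, models of constant width with consistent fields can be tested in polynomial time. For arbitrary fields and sufficiently large constant width, a polynomial-time \coor{} tester exists if and only if \BIS{} has an FPRAS.
\end{abstract}

\section{Introduction}

In identity testing, an algorithm receives the description of a visible distribution $\mu$ and oracle access to a hidden distribution $\pi$. It must decide, with probability at least $2/3$, whether $\pi=\mu$ or $\tv{\pi}{\mu}\ge\eps$. We consider distributions on $\KK^n$, where $\KK=\{1,\dots,k\}$. As is usual for graphical models, $\mu$ is described by a weight function $w$ that is easy to evaluate, so that
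\[
\mu(x)=\frac{w(x)}{Z(w)},\qquad Z(w)=\sum_{x\in\KK^n}w(x).
\]
The partition function $Z(w)$ is not part of the input, and nothing is assumed about $\pi$.

The \gen{} returns independent samples from $\pi$. With this oracle alone, even uniformity testing takes exponentially many samples, so one adds conditional queries~\cite{CRS15}. The \subc{}~\cite{BC18} samples from $\pi$ conditioned on the values of any chosen set of coordinates. The weaker \coor{}~\cite{BCSV23} does so only when all coordinates but one are fixed.

Blanca, Chen, \v{S}tefankovi\v{c} and Vigoda~\cite{BCSV23} asked which visible distributions can be tested efficiently in these models. For the \coor{} they showed that approximate tensorization of entropy suffices when $\mu$ is balanced, and that testing is NP-hard for antiferromagnetic Ising models of large constant degree in the non-uniqueness region. For the \subc{} they gave a tester that is efficient when the conditional marginals of $\mu$ can be approximated efficiently. They left open two examples, mixtures of product distributions and the ferromagnetic Ising model at all temperatures. Gay, He, Kocurek and O'Donnell~\cite{GHKO25} resolved the first. Adar, Fischer and Levi~\cite{AFL24} gave a subcube tester for arbitrary $\mu$, given conditional samples from $\mu$ as well.

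The hypothesis of each of these algorithms yields a sampler for $\mu$. Whether testing can be efficient when sampling is hard was asked explicitly in~\cite{BCSV21}. That paper and~\cite{BBCSV20} answer negatively for particular spin systems, with access to the \gen{} only. We give a general answer for each of the two conditional oracles.

\medskip\noindent\textbf{Results for the \coor{} model.}
A family of weights is \emph{balanced} if the weights are positive and every label has inverse-polynomial probability at every coordinate, whatever the other coordinates are. It is \emph{closed} if fixing coordinates and forming independent products stay within the family. Section~\ref{sec:prelim} gives the definitions, including our standing assumption that $\ln w$ is efficiently computable and polynomially bounded on the support. A \emph{coordinate tester} is a polynomial-time identity tester with access to the \coor{} and the \gen{}.

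We begin with an elementary observation.

\begin{theorem}\label{thm:easy}
Every balanced family with a polynomial-time approximate sampler has a coordinate tester.
\end{theorem}

Our first main result is a converse. For a family $\FF$, let
\[
\FF^+=\{w+c: w\in\FF,\ c\ge0\text{ rational}\}.
\]
The distribution of $w+c$ is a mixture of $\mu$ and the uniform distribution, in proportions that are specified only through $c$.

\begin{theorem}\label{thm:equiv}
For every closed, balanced family $\FF$, the following are equivalent.
\begin{enumerate}[(i)]
\item $\FF$ has a polynomial-time approximate sampler.
\item $\FF$ has a fully polynomial randomized approximation scheme (FPRAS) for $Z(w)$.
\item $\FF^+$ has a coordinate tester.
\item $\FF^+$ has a coordinate tester for the fixed distance $\eps=1/2$.
\end{enumerate}
\end{theorem}

The equivalence of (i) and (ii) is due to Jerrum, Valiant and Vazirani~\cite{JVV86}. The substance of the theorem is that (iv) implies (ii). The reduction is uniform and needs no hardness-of-approximation gap. It therefore reaches ferromagnetic models, where ground states are easy to find and the maximum-cut reduction of~\cite{BCSV23} has no analogue.

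\begin{remark}
The reduction must be able to place an easy phase of adjustable weight next to a given instance. Adding a constant is the simplest way to do this. Theorem~\ref{thm:switch} allows any such construction, and Section~\ref{sec:ising} gives one that stays within ferromagnetic Ising models.
\end{remark}

\noindent\textbf{Results for the \subc{} model.}
A weight $w$ is \emph{log-supermodular} if
\[
w(x\vee y)\,w(x\wedge y)\ge w(x)\,w(y)\qquad\text{for all }x,y\in\KK^n,
\]
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Its support is then a sublattice of $\KK^n$. We say that the support is \emph{explicit} if it is given by a list of constraints ``$x_i\ge a$ implies $x_j\ge b$'', where $1\le a,b\le k+1$. For a positive weight the list is empty.

\begin{theorem}\label{thm:subcube}
For every family of log-supermodular weights with explicit support, identity testing with the \subc{} can be solved in time polynomial in the size of the description and in $1/\eps$.
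\end{theorem}

There is no assumption on balancedness, mixing or computability of marginals. The theorem covers ferromagnetic Ising models with arbitrary fields, random-cluster measures with $q\ge1$, and the uniform distribution on the downsets of a partial order. After reversing the labels on one side, it also covers the hard-core and antiferromagnetic Ising models on bipartite graphs.

A polynomial-time sampler for this class would give an FPRAS for \BIS, the problem of counting independent sets in bipartite graphs~\cite{DGGJ04}. No FPRAS is known. Liu and Yin~\cite{LY26} recently gave an approximation scheme, for \BIS{} and for positive log-supermodular weights, that runs in time $\exp(\widetilde O(n^{1/3}))$. To our knowledge, Theorem~\ref{thm:subcube} is the first polynomial-time tester against arbitrary hidden distributions for a family whose sampling problem is \BIS-hard.

\medskip\noindent\textbf{The ferromagnetic Ising model.}
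This model has weights
\[
w(x)=\exp\Big(c+\sum_{i<j}J_{ij}x_ix_j+\sum_i h_ix_i\Big),\qquad x\in\{-1,+1\}^n,
\]
with rational parameters and $J_{ij}=J_{ji}\ge0$. Its \emph{width} is $\max_i(|h_i|+\sum_{j\ne i}J_{ij})$. Its fields are \emph{consistent} if they are all nonnegative or all nonpositive. Let $\II(W)$ be the family of models of width at most $W$. Bounded-degree models with bounded fields, at any fixed temperature, have constant width.

\begin{theorem}\label{thm:ising}\leavevmode
\begin{enumerate}[(i)]
\item For every constant $W$, the models in $\II(W)$ with consistent fields have a coordinate tester.
\item For every sufficiently large constant $W$, the family $\II(W)$ has a coordinate tester if and only if \BIS{} has an FPRAS.
\item With the \subc{}, every ferromagnetic Ising model can be tested in time polynomial in its size, its width and $1/\eps$.
\end{enumerate}
\end{theorem}

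This answers the second question of~\cite{BCSV23} in both oracle models. It also shows that the oracles differ computationally, unless \BIS{} has an FPRAS. Polynomially many queries to either oracle suffice for $\II(W)$, as one sees by running the tester of Theorem~\ref{thm:easy} with a brute-force sampler. Only the \subc{} then allows polynomial time.

\section{Overview of Techniques}

\subsection{From a coordinate tester to an FPRAS: Theorem~\ref{thm:equiv}}

Following~\cite{BCSV21}, we compare the unknown $Z=Z(w)$ with an easy phase of known weight $\theta$. We give the combined model to the tester. We answer its coordinate queries correctly, but draw all its full samples from the easy phase. If $\theta\gg Z$, this is a faithful simulation of the null hypothesis, so the tester accepts.

One would like the tester to reject when $\theta\ll Z$. It need not, because our two oracles may be consistent with no single distribution. The tester of Theorem~\ref{thm:easy}, for example, accepts for every $\theta$. However, a tester that accepts must \emph{explore}: its queries must visit every set of $\mu$-measure close to one. Otherwise we could delete the unvisited set and obtain a distribution, far from the visible one, that the tester accepts.

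An exploring tester gives a polynomial-size list that contains a typical configuration, with no indication of which entry it is. The main step is to count using such lists. Applied to a product of $m$ pinned instances, a list gives only $\poly(m)$ candidate tables of $m$ conditional marginals. A candidate that is right on a random half of the instances is therefore right on almost all the others. This yields polynomially many predictors, one of which is accurate on average over any distribution of pinnings that we can sample. We cannot sample pinnings from $\mu$, but a random list entry dominates most of $\mu$ up to a polynomial factor, and that is enough. Finally, Knuth's estimator~\cite{Knu75} turns every predictor into a lower bound on $Z$, and the accurate predictor makes the bound tight.

The random-half argument is the symmetrization of Vapnik and Chervonenkis~\cite{VC71}. Turning short lists of answers into predictors is familiar from bounded-query complexity~\cite{ABG03} and direct product decoding~\cite{IJKW10}, where advice identifies the right predictor. Domination and the one-sided estimator let us do without advice.

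\subsection{Testing without a sampler: Theorem~\ref{thm:subcube}}

The \subc{} lets us estimate $\pi(x)$ for a sample $x$. To compare this with $\mu(x)$ we need an upper bound on $Z$. The danger is that $\pi$ equals $\mu$ with one phase deleted, so that every ratio we observe is correct.

We treat the oracle as an untrusted prover. If $\pi=\mu$, it reveals the partition function under any feasible pinning, including exponentially unlikely ones. We design an interactive proof of an upper bound on $Z$ whose honest prover needs only these values. Like the sum-check protocol~\cite{LFKN92}, it removes one summation per round. Its state is a claim that an affine function dominates the logarithm of the pinned partition function.

One round uses the identity $\ln\sum_b e^{v_b}=\E\max_b(v_b+G_b)$ for independent centered Gumbel variables $G_b$. This writes the current function as an average of supermodular functions. An affine majorant of such an average splits into affine majorants of its terms, which is a form of Frank's separation theorem~\cite{Fra82}. We compute the splitting before drawing $G$. A false claim then remains false on average until the last round, where we can evaluate $w$ ourselves.

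The representation of $\ln Z$ by alternating maxima and Gumbel expectations is due to Hazan and Jaakkola~\cite{HJ12}. Affine majorants and Gumbel perturbations give efficient upper bounds for log-supermodular models~\cite{HJ12,DK14,SB16}, but those bounds on $Z$ can be exponentially loose. Our splitting is a computable instance of martingale duality for convex stochastic programs~\cite{RW76,BSS10}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Weights and families}

A \emph{weight} is a nonzero function $w:\KK^n\to[0,\infty)$, and $\mu_w=w/Z(w)$. A \emph{family} is a set of weights with finite descriptions. We write $\size{w}\ge n+k$ for the size of the description. We always assume that one can decide in polynomial time whether $w(x)=0$. We also assume that, on the support, $|\ln w(x)|\le\poly(\size w)$ and $\ln w(x)$ can be computed to $b$ bits in time $\poly(\size w,b)$. We ignore exponentially small rounding errors.

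A family is \emph{balanced} if its weights are positive and
\[
\mu_w(X_i=a\mid X_{[n]\setminus i}=x)\ge\eta\qquad\text{for all }i,a,x,
\]
where $\eta=1/\poly(\size w)$. By averaging, the same bound holds when fewer coordinates are fixed.

For an assignment $\sigma$ to some of the coordinates, $w^\sigma$ denotes the resulting weight on the other coordinates. The product $w_1\otimes\dots\otimes w_t$ is taken on disjoint sets of coordinates. A balanced family is \emph{closed} if it contains all pinnings and products of its members, with descriptions computable in time polynomial in the total input size.

An \emph{approximate sampler} has total variation error at most $\eps$. An \emph{FPRAS} returns a number in $[e^{-\eps}Z(w),e^\eps Z(w)]$ with probability at least $3/4$. For these algorithms and for testers, polynomial time means $\poly(\size w,1/\eps)$.

\subsection{Oracles and distances}

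Given $\Lambda\subseteq[n]$ and $\sigma\in\KK^\Lambda$, the \subc{} samples from $\pi(\cdot\mid X_\Lambda=\sigma)$. Its answer is arbitrary if this event has probability zero. The \gen{} is the case $\Lambda=\emptyset$, and the \coor{} is the case $|\Lambda|=n-1$.

\begin{remark}
Our testers also work for KL divergence when the support of $\pi$ lies in that of $\mu$. The function $r\ln r-r+1$ is at most $(r-1)\ln r$ for $r\ge1$ and at most $1-r$ for $r\le1$. Hence
\[
D_{\mathrm{KL}}(\pi\,\Vert\,\mu)\le\big(1+\ln(1/\mu_{\min})\big)\,\tv\pi\mu,
\]
where $\mu_{\min}$ is the least nonzero probability. The factor on the right is polynomial in $\size w$.
\end{remark}

\section{Identity Testing via Sampling}

We compare the ratio $\pi/\mu$ at a sample of $\pi$ and at a sample of $\mu$, as Canonne, Ron and Servedio~\cite{CRS15} do with pairwise queries. Coordinate queries make the comparison along a path.

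\begin{proof}[Proof of Theorem~\ref{thm:easy}]
Let $\tau=\eta\eps/(10n)$, and repeat the following $\lceil20/\eps^2\rceil$ times. Draw $x\sim\pi$, and draw $y$ from the sampler for $\mu$ with error $\eps/4$. Put $z^i=(y_1,\dots,y_i,x_{i+1},\dots,x_n)$. For each $i\in[n]$, use the \coor{} to estimate the law $p$ of coordinate $i$ under $\pi$, given the other coordinates of $z^i$. Reject if the estimate is more than $\tau$ away, in $\ell_\infty$, from the corresponding law $q$ under $\mu$. Accept if this never happens.

With polynomially many queries, all estimates of well-defined conditional laws are within $\tau$ with probability $0.99$. On this event we accept if $\pi=\mu$.

Suppose that $\tv\pi\mu\ge\eps$, and let $r=\pi/\mu$. Then $\pi(r\ge1)\ge\eps$. Since $\eps\le\E_\mu(1-r)_+$, we also have $\mu(r\le1-\eps/2)\ge\eps/2$. Each repetition therefore has $r(x)\ge1$ and $r(y)\le1-\eps/2$ with probability at least $\eps^2/4$, and with probability $0.99$ some repetition does.

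In that repetition, there is a first index $i$ with $r(z^i)\le(1-\frac{\eps}{2n})r(z^{i-1})$. We have $r(z^{i-1})>0$, so $p$ is well defined at this step, and
\[
\frac{p(y_i)}{q(y_i)}\le\Big(1-\frac\eps{2n}\Big)\frac{p(x_i)}{q(x_i)}.
\]
If $\|p-q\|_\infty\le2\tau$, both ratios would be within $\eps/(5n)$ of $1$, contradicting this inequality. Thus $\|p-q\|_\infty>2\tau$, and we reject.
\end{proof}

\section{Approximate Counting via Identity Testing}

\subsection{The reduction}

We first formalize the addition of an easy phase.

\begin{definition}
A \emph{switch} from $\FF$ to a family $\FF'$ of positive weights is a deterministic polynomial-time map from $w\in\FF$ to a list of weights $w_j(x,y)$ in $\FF'$. Here $x$ is a configuration of $w$, and $y$ denotes any additional coordinates. There must be numbers $\theta_j>0$ and decompositions $w_j=e_j+f_j$ into nonnegative functions such that:
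\begin{enumerate}[(S1)]
\item the distribution $e_j/Z(e_j)$ has a polynomial-time approximate sampler, and $\theta_j$ can be approximated within a factor $2$ in randomized polynomial time;
\item for all $j$ and $x$, the ratio $\sum_y f_j(x,y)/Z(e_j)$ is within a factor $2$ of $w(x)/\theta_j$;
\item some $j$ satisfies $16\le Z(w)/\theta_j\le32$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:switch}
Let $\FF$ be closed and balanced, and suppose there is a switch from $\FF$ to $\FF'$. If $\FF'$ has a coordinate tester for $\eps=1/2$, then $\FF$ has an FPRAS.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Statements (i) and (ii) are equivalent by self-reducibility~\cite{JVV86}. Together they give a sampler for $w+c$, which chooses between $\mu_w$ and the uniform distribution with odds $Z(w):ck^n$. The family $\FF^+$ is balanced, so Theorem~\ref{thm:easy} gives (iii), and (iv) follows.

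For a switch from $\FF$ to $\FF^+$, take $\theta_j=2^j$, $e_j=\theta_jk^{-n}$ and $f_j=w$, for all integers $|j|\le\poly(\size w)$. By Theorem~\ref{thm:switch}, (iv) implies (ii).
\end{proof}

The proof of Theorem~\ref{thm:switch} uses two lemmas. A random nonempty list of at most $M$ configurations of a weight $\nu$ is \emph{$M$-hitting} if, for every fixed set $S$ with $\mu_\nu(S)\ge1-1/M$, it meets $S$ with probability at least $1/2$.

\begin{lemma}\label{lem:winwin}
Under the hypotheses of Theorem~\ref{thm:switch}, there are a polynomial $M$ and an algorithm with the following properties. Given $\nu\in\FF$ and $\delta>0$, it runs in time $\poly(\size\nu,\log(1/\delta))$. It returns a number $\ell\ge0$ and a nonempty list $\LL$ of at most $M=M(\size\nu)$ configurations. With probability at least $1-\delta$, we have $\ell\le Z(\nu)$. Moreover, each $\nu$ satisfies at least one of the following:
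\begin{enumerate}[(A)]
\item $\ell\ge Z(\nu)/M$ with probability at least $1-\delta$;
\item $\LL$ is $M$-hitting.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:lists}
Let $\FF$ be closed and balanced, and let $w\in\FF$. Suppose that an oracle, given $\nu\in\FF$, returns a random nonempty list of at most $M=\poly(\size\nu,\size w)$ configurations of $\nu$, independently on each call. There is a polynomial-time oracle algorithm whose output $\widehat Z$ satisfies the following.
\begin{enumerate}[(a)]
\item For every such oracle, $\widehat Z\le4Z(w)$ with probability at least $0.99$.
\item If the list is $M$-hitting for every $\nu$, then $\widehat Z\ge Z(w)/2$ with probability at least $0.97$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:switch}]
Write $Z=Z(w)$. We run the algorithm of Lemma~\ref{lem:lists} and answer a call $\nu$ as follows. Let $b=\poly(\size\nu)$ be an upper bound on $|\ln Z(\nu)|$. Choose $t$ such that
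\[
2^t\ge e^{2b}M(\size{\nu'}),\qquad\text{where }\nu'=w^{\otimes t}\otimes\nu.
\]
A polynomial $t$ suffices. Apply Lemma~\ref{lem:winwin} to $\nu'$, return the projection of $\LL$ to the coordinates of $\nu$, and record the number $(e^{-b}\ell)^{1/t}$. Our output is the maximum of $\widehat Z$ and all recorded numbers. We take $\delta$ so small that all guarantees on $\ell$ hold together with probability $0.99$.

Since $Z(\nu')=Z^tZ(\nu)$, these guarantees make every recorded number at most $Z$. They also make it at least $Z/2$ whenever $\nu'$ satisfies (A). By Lemma~\ref{lem:lists}(a), the output is at most $4Z$ with probability at least $0.98$.

For the lower bound, consider an ideal oracle. It agrees with ours when $\nu'$ satisfies (B), and otherwise returns one exact sample from $\mu_\nu$. Lemma~\ref{lem:lists}(b) applies to this oracle, with any polynomial upper bound on $M(\size{\nu'})$ in the role of $M$. Couple the real and ideal executions so that they agree until the first call at which (B) fails. If there is no such call, they produce the same $\widehat Z$. If there is one, it satisfies (A), and the real execution records a number that is at least $Z/2$. Hence the output is at least $Z/2$ with probability at least $0.96$.

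We have approximated $Z$ within a factor $4$. Applying this to $w^{\otimes s}$ with $s=\lceil2/\eps\rceil$, and taking the $s$-th root, gives an FPRAS.
\end{proof}

\subsection{A tester rejects or explores: proof of Lemma~\ref{lem:winwin}}

Apply the switch to $\nu$, obtaining $w_j=e_j+f_j$ and $\theta_j$. Write $Z=Z(\nu)$. Amplify the tester so that it errs with probability at most $0.01$, and let $q\ge1$ be a polynomial bound on its number of queries on any $w_j$.

\emph{Experiment $j$} runs the tester with visible weight $w_j$. It answers coordinate queries according to $\mu_{w_j}$. It answers calls to the \gen{} using the sampler for $e_j/Z(e_j)$, with error $1/(100q)$. It records the $x$-parts of the $k$ completions of each coordinate query, and the $x$-part of one additional output of that sampler. Let $p_j$ be the probability that the tester rejects in this experiment.

The list $\LL$ consists of everything recorded in seven independent runs of each experiment. Separately, we compute estimates $\hat p_j$ within $0.1$ of $p_j$, and estimates $\hat\theta_j$ within a factor $2$ of $\theta_j$. They are all correct with probability $1-\delta$. We set
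\[
\ell=\frac1{400q}\max\{\hat\theta_j:\hat p_j\ge1/2\},
\]
with $\ell=0$ if the set is empty. Let $M\ge25600q$ be a polynomial that also bounds the length of $\LL$.

Suppose that $\theta_j\ge200qZ$. By (S2), $Z(f_j)/Z(e_j)\le1/(100q)$, so $e_j/Z(e_j)$ is within $1/(100q)$ of $\mu_{w_j}$. Experiment $j$ is then within $0.02$ of a run under the null hypothesis, and $p_j\le0.03$. Thus $\ell\le Z$ whenever the estimates are correct.

Now fix $j$ as in (S3), and suppose that (B) fails. Since $1-0.9^7>1/2$, there is a set $S$ with $\mu_\nu(S)\ge1-1/M$ such that experiment $j$ records a point of $S$ with probability at most $0.1$. Define
\[
\pi(x,y)\ \propto\ e_j(x,y)+f_j(x,y)\,\mathbf 1[x\notin S].
\]
By (S2) and (S3), the second term has total mass at most $64Z(e_j)/M\le Z(e_j)/(100q)$. Hence $\pi$ is within $1/(100q)$ of $e_j/Z(e_j)$.

The additional recorded sample shows that $e_j/Z(e_j)$ gives the event $x\in S$ probability at most $0.11$, and therefore so does $\pi$. On the other hand, $Z(f_j)\ge8Z(e_j)$, so $\mu_{w_j}$ gives this event probability at least $(8-0.01)/9$. Thus $\tv{\pi}{\mu_{w_j}}>1/2$, and the tester rejects $\pi$ with probability at least $0.99$.

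The distributions $\pi$ and $\mu_{w_j}$ are proportional on $\{x\notin S\}$. Their coordinate oracles therefore agree on every query that records no point of $S$. Coupling a run on $\pi$ with experiment $j$ gives $p_j\ge0.99-0.02-0.1$. When the estimates are correct, it follows that
\[
\ell\ge\frac{\theta_j}{800q}\ge\frac{Z}{25600q}\ge\frac ZM.
\]
This is (A). \qed

\subsection{Counting from hitting lists: proof of Lemma~\ref{lem:lists}}

Write $\mu=\mu_w$ and $Z=Z(w)$, and put $\tau=\eta/(300n)$. For a prefix $\sigma\in\KK^i$ with $0\le i<n$, let $p_\sigma$ be the law of $X_{i+1}$ under $\mu$ given $X_{[i]}=\sigma$. Distances between laws on $\KK$ are measured in $\ell_\infty$. The algorithm below is defined for every oracle. In the analysis of Steps 1--3 we assume that the lists are hitting.

\medskip\noindent\textbf{Step 1: a dominating distribution.}
Choose $t$ such that $0.99^t\le1/M_0$, where $M_0$ is the value of $M$ for $w^{\otimes t}$. Call the oracle on $w^{\otimes t}$, choose a uniform entry of the list, and choose one of its $t$ blocks uniformly. Let $Q$ be the law of the resulting configuration. Put
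\[
\Lambda=2tM_0,\qquad R=\{x:\mu(x)\le\Lambda Q(x)\}.
\]
We claim that $\mu(R)\ge0.99$. Otherwise, the tuples with a block outside $R$ have measure at least $1-1/M_0$. The hitting property then gives $Q(R^c)\ge1/\Lambda$. But the definition of $R$ gives $Q(R^c)<\mu(R^c)/\Lambda\le1/\Lambda$, a contradiction.

Let $D$ be the law of $X_{[i]}$, where $X\sim Q$ and $i$ is independent and uniform in $\{0,\dots,n-1\}$.

\medskip\noindent\textbf{Step 2: tables of marginals.}
Let $m\ge7$ be an integer to be fixed shortly. We define a procedure \textsc{Tables}, whose input is a sequence of at most $2m$ prefixes $\sigma_1,\sigma_2,\dots$. It forms the product of $r$ copies of each $w^{\sigma_j}$. A configuration of this product determines a \emph{table}, whose $j$-th entry is the empirical law of the first free coordinate in the copies of $w^{\sigma_j}$. A table is \emph{good} if, for all $j$, its $j$-th entry is within $\tau$ of $p_{\sigma_j}$.

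By Hoeffding's inequality, the configurations with good tables have measure at least $1-4mke^{-2r\tau^2}$. The value of $M$ for the product grows only polynomially with $r$. So some $r=\poly(m,\size w)$ makes this measure at least $1-1/M$. The procedure calls the oracle $m$ times and returns the tables of all listed configurations. There are at most $N=\poly(m,\size w)$ of them, and one is good with probability at least $1-2^{-m}$.

Since $\Lambda$ does not depend on $m$, we can fix $m=\poly(\size w)$ such that
\[
\zeta:=\frac{\log_2(Nm)+2}{m}\le\frac1{10^4\,n\Lambda}.
\]

\medskip\noindent\textbf{Step 3: predictors.}
Draw $m$ independent \emph{anchors} from $D$, and run \textsc{Tables} on them. Each returned table $a$ defines a randomized predictor. On input $\sigma$, it does the following.
\begin{enumerate}
\item Draw $m-1$ new prefixes from $D$. These and $\sigma$ are the \emph{test prefixes}.
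\item Put the anchors and test prefixes in uniformly random order, and run \textsc{Tables} on this sequence.
\item Select the first table that is within $2\tau$ of $a$ at every anchor, and return its entry for $\sigma$. If there is no such table, return the uniform law.
\end{enumerate}
Call an entry or a prediction \emph{wrong} if it is more than $3\tau$ from the true marginal. Let $a^*$ be the first good table for the anchors, if there is one. We claim that, for an independent $\sigma\sim D$,
\begin{equation}\label{eq:predict}
\Pr[a^*\text{ exists and its prediction at }\sigma\text{ is wrong}]\le\zeta.
\end{equation}

Except with probability $2^{-m}$, the predictor's call to \textsc{Tables} returns a good table. That table is within $2\tau$ of $a^*$ at every anchor, so some table is selected. The selected table has no wrong entry at an anchor.

The $2m$ prefixes are independent and identically distributed. Hence the shuffled sequence and its tables are independent of the shuffle. Condition on that sequence and those tables. The anchor positions form a uniform $m$-subset of $[2m]$, which avoids any given $b$ positions with probability at most $2^{-b}$. By a union bound, except with probability $1/m$, every table with no wrong anchor entry has at most $\log_2(Nm)$ wrong entries.

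Now condition also on the position of each anchor and on $a^*$. This determines the selected table, while the position of $\sigma$ remains uniform among the $m$ test positions. The probability in \eqref{eq:predict} is therefore at most $2^{-m}+1/m+\log_2(Nm)/m\le\zeta$.

Given the anchors and $a^*$, let $\mathrm{err}(\sigma)$ be the probability that the prediction at $\sigma$ is wrong. By \eqref{eq:predict} and Markov's inequality, with probability at least $0.98$ the table $a^*$ exists and
\begin{equation}\label{eq:err}
\E_{\sigma\sim D}\,\mathrm{err}(\sigma)\le\frac1{100\,n\Lambda}.
\end{equation}

\medskip\noindent\textbf{Step 4: lower bounds on $Z$.}
For each predictor, generate $X$ one coordinate at a time. Obtain a prediction $\hat p_i$ at $X_{[i-1]}$, using fresh randomness, and then draw $X_i\sim\hat p_i$. Set
\begin{equation}\label{eq:knuth}
Y=\frac{w(X)}{\prod_{i=1}^n\hat p_i(X_i)}.
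\end{equation}
Take the median of an odd number, at least $8\ln(100N)$, of independent copies of $Y$. The output $\widehat Z$ is the largest of these medians over all predictors.

For any oracle and any predictor, the sequence $Z(w^{X_{[i]}})/\prod_{j\le i}\hat p_j(X_j)$ is a supermartingale. So $\E Y\le Z$ and $\Pr[Y>4Z]\le1/4$. By Hoeffding's inequality, each median exceeds $4Z$ with probability at most $1/(100N)$. This proves (a).

For (b), assume \eqref{eq:err} and consider the predictor of $a^*$. All true marginals are at least $\eta$, so a prediction that is not wrong has relative error at most $1/(100n)$ at every label. The probability that $X=x$ and no prediction is wrong is thus at least
\[
0.99\,\mu(x)\Big(1-\sum_{i=0}^{n-1}\mathrm{err}(x_{[i]})\Big).
\]
We sum over $x\in R$ and use $\mu\le\Lambda Q$ on $R$. The probability that no prediction is wrong is at least
\[
0.99\big(\mu(R)-n\Lambda\,\E_{\sigma\sim D}\,\mathrm{err}(\sigma)\big)\ge0.97.
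\]
On this event, $Y\ge Z(1+\frac1{100n})^{-n}\ge Z/2$. The median for $a^*$ is therefore at least $Z/2$ with probability at least $0.99$, and (b) follows. \qed

\subsection{A switch for the ferromagnetic Ising model}\label{sec:ising}

We attach a low-temperature Curie--Weiss model, in the spirit of the mean-field gadget of~\cite{BCSV21}. One of its phases leaves the instance unchanged, and the other makes all fields positive. We use the fact that ferromagnetic Ising models with consistent fields have an FPRAS~\cite{JS93} and a polynomial-time approximate sampler~\cite{RW99}. Consistent fields reduce to zero field by adding one vertex.

\begin{lemma}\label{lem:isingswitch}
For every integer $W\ge1$, there is a switch from $\II(W)$ to $\II(5W)$.
\end{lemma}

\begin{proof}
Let $w\in\II(W)$ have $n$ spins. Let $L$ be the larger of $5Wn+5$ and a sufficiently large integer constant, and let $N=2L^5+1$. Let $u_*\in(0.9,1)$ be the positive solution of $u_*=\tanh(2u_*)$. Choose a rational $u\in(0.9,1)$ within $1/N$ of $u_*$. For $y\in\{-1,+1\}^N$, write $\bar y=\frac1N\sum_jy_j$. For each $b\in\frac13\mathbb Z\cap[-L,L]$, define
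\[
w_b(x,y)=w(x)\exp\Big(N\bar y^2+b\bar y+2W(\bar y+u)\sum_ix_i\Big).
\]
This is a ferromagnetic Ising model. Its width is at most $5W$ at each $x_i$ and at most $3$ at each $y_j$. Let $e_b$ and $f_b$ be its restrictions to $\bar y>0$ and $\bar y<0$. Put
\[
C=\sum_{y:\,\bar y<0}e^{N\bar y^2},\qquad \theta_b=\frac{e^{bu}Z(e_b)}{C}.
\]

Given any positive value of $\bar y$, the field at $x_i$ is $h_i+2W(\bar y+u)>0$. We can therefore approximate the total weight of each of the $(N+1)/2$ such values, and sample $(x,y)$ given that value. This proves (S1).

For (S2), we have
\[
\frac{\sum_yf_b(x,y)}{Z(e_b)}=\frac{w(x)}{\theta_b}\;\E\exp\Big(\big(b+2W\textstyle\sum_ix_i\big)(\bar y+u)\Big),
\]
where $y$ has law $e^{N\bar y^2}/C$ on $\{\bar y<0\}$. By Stirling's formula, the event $\bar y=v$ has unnormalized weight $\exp(N\varphi(v)+O(\log N))$. Here $\varphi(v)$ is $v^2$ plus the entropy of a Bernoulli$(\frac{1+v}2)$ variable. On $[-1,0]$, the function $\varphi$ has a unique maximum at $-u_*$, and $\varphi''(-u_*)<0$. Hence $|\bar y+u|\le2N^{-1/4}$ except with probability $e^{-\Omega(\sqrt N)}$. The exponent inside the expectation is $O(L^{-1/4})$ on this event, and is always at most $4L$ in absolute value. For large $L$, the expectation lies in $[1/2,2]$.

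For (S3), symmetry in $y$ gives $|\ln(\theta_0/Z(w))|\le4Wn$. The derivative of $\ln\theta_b$ in $b$ is an average of $\bar y+u$ over $\bar y>0$, so it lies in $[0.9,2]$. Thus $Z(w)/\theta_b$ exceeds $32$ at $b=-L$ and is below $1$ at $b=L$. Consecutive grid values differ by a factor of at most $e^{2/3}<2$, so one of them lies in $[16,32]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ising}]
For constant $W$, the family $\II(W)$ is balanced. It is also closed, since pinning a spin does not increase the width. Part (i) follows from Theorem~\ref{thm:easy} and~\cite{RW99}.

For (ii) we use two known results. First, an FPRAS for \BIS{} gives one for ferromagnetic Ising models with arbitrary fields~\cite{GJ07}. It therefore gives a sampler for $\II(W)$, and a coordinate tester by Theorem~\ref{thm:easy}.

Second, fix an antiferromagnetic Ising interaction and a nonzero uniform field in the non-uniqueness region of the $3$-regular tree. Approximating the partition function on bipartite graphs of maximum degree $3$ is then \BIS-hard~\cite{CGG16}. Reversing the spins on one side places these instances in $\II(W_0)$ for some integer constant $W_0$. If $W\ge5W_0$, then by Lemma~\ref{lem:isingswitch} and Theorem~\ref{thm:switch}, a coordinate tester for $\II(W)$ gives an FPRAS for $\II(W_0)$, and hence for \BIS.

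Part (iii) is a case of Theorem~\ref{thm:subcube}, with a bound on the width included in the description in unary.
\end{proof}

\section{Identity Testing with the Subcube Oracle}

We now prove Theorem~\ref{thm:subcube}. Fix a log-supermodular weight $w$ with explicit support, and write $\mu=\mu_w$ and $Z=Z(w)$. Let $\Omega_i$ be the projection of the support to the first $i$ coordinates. For $x\in\Omega_i$, define
\[
V_i(x)=\ln\sum_{y\in\KK^{n-i}}w(x,y).
\]
Thus $V_0=\ln Z$ and $V_n=\ln w$. The following lemma is the interactive proof described in the overview.

\begin{lemma}\label{lem:upper}
For every $\alpha\in(0,1)$, there are $\delta=\alpha/\poly(n,k)$ and a randomized algorithm running in time $\poly(\size w,1/\alpha)$ with the following properties. The algorithm adaptively asks for values $V_i(x)$, where $x\in\Omega_i$, and outputs a number $U$.
\begin{enumerate}[(a)]
\item If every answer is correct to within $\delta$, then $U\le\ln Z+\alpha$.
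\item For arbitrary answers, which may depend on the whole past of the execution, $U\ge\ln Z-2\alpha$ with probability at least $0.99$.
\end{enumerate}
\end{lemma}

\subsection{Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:subcube}]
Let $\alpha=\eps/20$. The tester has two stages.

In the first stage, run the algorithm of Lemma~\ref{lem:upper} and answer a request for $V_i(x)$ as follows. For $j=i+1,\dots,n$, query the \subc{} repeatedly on the current prefix, and append the most frequent value of coordinate $j$. Let $\hat p_j\ge1/k$ be its frequency, and let $y$ be the final configuration. Return $\ln w(y)-\sum_j\ln\hat p_j$, or $0$ if $w(y)=0$.

If $\pi=\mu$, every prefix constructed in this way is feasible, and
\[
V_i(x)=\ln w(y)-\sum_{j>i}\ln\mu(y_j\mid y_{[j-1]}).
\]
The answer is within $\delta$ of $V_i(x)$ provided that all frequencies are within $\delta/(4nk)$ of their means. Polynomially many queries ensure this for all requests with probability $0.99$.

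In the second stage, draw $s=\lceil10/\eps\rceil$ samples from $\pi$, and put $\gamma=1/(100snk)$. For each sample $x$ and each $j$, estimate $\pi(x_j\mid x_{[j-1]})$ within $\alpha\gamma/(10n)$, with total failure probability at most $0.01$. Let $\hat\pi(x)$ be the product of the estimates for $x$. Reject if some estimate is below $\gamma/2$, or if some sample has $w(x)=0$, or if some sample has
\begin{equation}\label{eq:stat}
\ln\hat\pi(x)-\ln w(x)+U>4\alpha.
\end{equation}
Otherwise accept.

Suppose that the estimates are accurate and neither of the first two rules applies. Then $|\ln\hat\pi(x)-\ln\pi(x)|\le\alpha$, so the left side of \eqref{eq:stat} is within $\alpha$ of
\[
\ln\frac{\pi(x)}{\mu(x)}+U-\ln Z.
\]

If $\pi=\mu$, then with probability at least $1-snk\gamma=0.99$, every sampled label has conditional probability at least $\gamma$. By Lemma~\ref{lem:upper}(a), the left side of \eqref{eq:stat} is at most $2\alpha$. So we accept with probability at least $0.97$.

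If $\tv\pi\mu\ge\eps$, then
\[
\eps\le\E_\pi(1-\mu/\pi)_+\le\Pr_{x\sim\pi}\big[\pi(x)\ge e^{\eps/2}\mu(x)\big]+\eps/2.
\]
With probability at least $0.99$, some sample therefore has $\pi(x)\ge e^{10\alpha}\mu(x)$. By Lemma~\ref{lem:upper}(b), the left side of \eqref{eq:stat} is at least $7\alpha$ for this sample, unless we have already rejected. So we reject with probability at least $0.97$.
\end{proof}

\subsection{Chains and affine majorants}

We identify $x\in\KK^i$ with the Boolean vector $(\mathbf 1[x_j\ge a])_{j\le i,\,a\le k+1}$. Its dimension is at most $d=n(k+1)$. The identification preserves $\vee$ and $\wedge$, and makes every function of a single coordinate $x_j$ affine.

In these coordinates, the support is defined by fixed values and by inequalities $z_e\le z_{e'}$. Taking the transitive closure gives a description of the same kind for each lattice $\Omega_i$. Let $P_i$ be the subset of the unit cube defined by these linear constraints. Every $z\in P_i$ is the average over $\lambda\in(0,1]$ of the vectors $(\mathbf 1[z_e\ge\lambda])_e$, and these vectors form a chain in $\Omega_i$. Hence $P_i$ is the convex hull of $\Omega_i$. Refining this chain by a topological sort, we can compute in polynomial time a maximal chain of $\Omega_i$ whose convex hull contains $z$.

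Let $C=(c^0<\dots<c^r)$ be a maximal chain of $\Omega_i$. For each $j\ge1$, fix a coordinate $e_j$ in which $c^j$ and $c^{j-1}$ differ. For a function $f$ on $C$, define the affine function
\[
f^C(z)=f(c^0)+\sum_{j=1}^r\big(f(c^j)-f(c^{j-1})\big)z_{e_j}.
\]
It agrees with $f$ on $C$ and depends linearly on $f$. Moreover,
\begin{equation}\label{eq:norm}
|f^C(z)|\le(2d+1)\max_C|f|\qquad\text{for }z\in P_i.
\end{equation}
A function $f$ is \emph{supermodular} if $f(x\vee y)+f(x\wedge y)\ge f(x)+f(y)$. The next lemma collects standard facts. Its first part is Edmonds's greedy bound~\cite{Edm70}.

\begin{lemma}\label{lem:super}\leavevmode
\begin{enumerate}[(a)]
\item If $f$ is supermodular on $\Omega_i$, then $f\le f^C$ on $\Omega_i$ for every maximal chain $C$.
\item For every $G\in\mathbb R^{\KK}$, the function $F(x)=\max_b(V_{i+1}(x,b)+G_b)$ is supermodular on $\Omega_i$.
\end{enumerate}
Here and below, $b$ ranges over the labels with $(x,b)\in\Omega_{i+1}$.
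\end{lemma}

\begin{proof}
(a) The element $(x\wedge c^j)\vee c^{j-1}$ lies between $c^{j-1}$ and $c^j$. By maximality, it equals $c^j$ if $x_{e_j}=1$, and $c^{j-1}$ otherwise. Supermodularity for the pair $x\wedge c^j$ and $c^{j-1}$ gives
\[
f(x\wedge c^j)-f(x\wedge c^{j-1})\le\big(f(c^j)-f(c^{j-1})\big)x_{e_j}.
\]
Now sum over $j$, noting that $c^0$ and $c^r$ are the least and greatest elements of $\Omega_i$.

(b) The four functions theorem~\cite{AD78} concerns nonnegative functions on a finite distributive lattice. It states that if $f_1(y)f_2(y')\le f_3(y\vee y')f_4(y\wedge y')$ for all $y,y'$, then $\sum f_1\sum f_2\le\sum f_3\sum f_4$. Apply it to the restrictions of $w$ to two prefixes, their join and their meet. This shows that $V_{i+1}$ is supermodular. Let $b$ and $b'$ attain $F(x)$ and $F(x')$. The claim follows from supermodularity at $(x,b)$ and $(x',b')$, since $G_b+G_{b'}=G_{b\vee b'}+G_{b\wedge b'}$.
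\end{proof}

We also need the regret bound for following the regularized leader~\cite[Section~2.3]{Sha12}. Let $P$ be compact and convex, and let $g_1,\dots,g_T$ be any affine functions whose gradients have Euclidean norm at most $\rho$. Suppose that $z_t$ maximizes $\sum_{r<t}g_r(z)-\|z\|^2/(2\lambda)$ over $P$. Then
\begin{equation}\label{eq:regret}
\sum_{t=1}^T\big(g_t(z)-g_t(z_t)\big)\le\frac{\|z\|^2}{2\lambda}+\lambda T\rho^2\qquad\text{for every }z\in P.
\end{equation}

\subsection{Certifying the partition function: proof of Lemma~\ref{lem:upper}}

Set $\delta=\alpha/(n(2d+4))$. Independent centered Gumbel variables $G^*_b$ satisfy $\E\max_b(v_b+G_b^*)=\ln\sum_be^{v_b}$. By discretizing quantiles, replace them by independent variables $G_b$, each uniform on $\poly(k/\delta)$ rational values of size $O(\log(k/\delta))$, with $\E|G_b-G_b^*|\le\delta/k$. Then, for every nonempty set of labels and every $v$,
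\begin{equation}\label{eq:gumbel}
\Big|\E\max_b(v_b+G_b)-\ln\sum_be^{v_b}\Big|\le\delta.
\end{equation}
This expectation can be computed exactly by multiplying distribution functions.

Let $B=\poly(\size w)$ bound all $|V_i|$, and let $H=\lceil B+\max|G_b|\rceil$. Put
\[
T=\lceil6dH/\delta\rceil^2,\qquad\lambda=\frac1{4H\sqrt T}.
\]

\medskip\noindent\textbf{One pass.}
We maintain an affine function $a_i$ on $P_i$, starting with $a_0=0$ on the single point $P_0$. For $i=0,\dots,n-1$, do the following.
\begin{enumerate}
\item For $t=1,\dots,T$:
\begin{enumerate}
\item Let $z_t$ maximize $\sum_{r<t}g_r(z)-\|z\|^2/(2\lambda)$ over $P_i$. Find a maximal chain $C_t$ of $\Omega_i$ whose convex hull contains $z_t$.
\item For each $x\in C_t$ and each $b$, ask for $V_{i+1}(x,b)$. Clip the answer to $[-B,B]$ and call it $v_t(x,b)$. If $i=n-1$, instead compute these values from $w$, to within $\delta$.
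\item For $x\in C_t$, put $s_t(x)=\E\max_b(v_t(x,b)+G_b)$. Set $g_t=s_t^{C_t}-a_i$.
\end{enumerate}
\item Compute $\kappa_i=\max_{z\in P_i}\frac1T\sum_tg_t(z)$.
\item Only now draw a fresh vector $G$. For $x\in C_t$, put $m_t(x)=\max_b(v_t(x,b)+G_b)$. Set
\[
a_{i+1}(x,b)=\frac1T\sum_{t=1}^Tm_t^{C_t}(x)-G_b.
\]
\end{enumerate}
The pass returns $S=\sum_{i=0}^{n-1}\kappa_i$. The optimization problems are explicit convex quadratic programs and linear programs. The coefficients of $a_{i+1}$ are computed from $G$ and the answers of round $i$, so bit lengths do not accumulate across rounds. A pass therefore takes polynomial time.

For the analysis, define
\[
\Phi_i=\max_{x\in\Omega_i}\big(V_i(x)-a_i(x)\big),
\]
so that $\Phi_0=\ln Z$.

\medskip\noindent\textbf{Rounds with accurate answers.}
We claim that if the answers in round $i$ are correct to within $\delta$, then
\begin{equation}\label{eq:honest}
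\kappa_i\le\Phi_i+3\delta\qquad\text{and}\qquad\Phi_{i+1}\le(2d+1)\delta.
\end{equation}

By \eqref{eq:gumbel}, $s_t\le V_i+2\delta$ on $C_t$. Hence $g_t\le\Phi_i+2\delta$ on $C_t$, and so also at $z_t$. Each coordinate of the gradient of $g_t$ is at most $4H$ in absolute value. Applying \eqref{eq:regret} with $\rho^2=16dH^2$ and $\|z\|^2\le d$ gives
\[
\kappa_i\le\Phi_i+2\delta+\frac{6dH}{\sqrt T}\le\Phi_i+3\delta.
\]

For the second inequality, let $F$ be the function in Lemma~\ref{lem:super}(b) for the vector $G$ that was drawn. We have $|m_t-F|\le\delta$ on $C_t$. By \eqref{eq:norm} and Lemma~\ref{lem:super}(a), every $(x,b)\in\Omega_{i+1}$ satisfies
\[
m_t^{C_t}(x)+(2d+1)\delta\ \ge\ F^{C_t}(x)\ \ge\ F(x)\ \ge\ V_{i+1}(x,b)+G_b.
\]
Averaging over $t$ proves \eqref{eq:honest}. In particular, if all answers are accurate, then
\begin{equation}\label{eq:complete}
S\le\ln Z+n(2d+4)\delta=\ln Z+\alpha.
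\end{equation}

\medskip\noindent\textbf{Rounds with arbitrary answers.}
Condition on everything that happens before $G$ is drawn in round $i$. Let $x^*$ attain $\Phi_i$. Restricting the maximum in $\Phi_{i+1}$ to extensions of $x^*$ gives
\[
\Phi_{i+1}\ge\max_b\big(V_{i+1}(x^*,b)+G_b\big)-\frac1T\sum_tm_t^{C_t}(x^*).
\]
By \eqref{eq:gumbel}, the first term has expectation at least $V_i(x^*)-\delta$. The chains and answers are already fixed, so $\E m_t=s_t$ on $C_t$. By linearity of $f\mapsto f^{C_t}$, the subtracted term has expectation
\[
\frac1T\sum_ts_t^{C_t}(x^*)\le a_i(x^*)+\kappa_i.
\]
The conditional expectation of $\Phi_{i+1}$ is therefore at least $\Phi_i-\kappa_i-\delta$.

The values used in the last round are always accurate, so $\Phi_n\le(2d+1)\delta$ by \eqref{eq:honest}. Taking expectations and summing over the rounds, we obtain
\begin{equation}\label{eq:sound}
\E S\ge\ln Z-n\delta-(2d+1)\delta\ge\ln Z-\alpha.
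\end{equation}

\medskip\noindent\textbf{Repetition.}
Clipping and \eqref{eq:norm} give $|\kappa_i|\le(4d+3)H$ for any answers. Hence $S-\ln Z\le\Delta:=n(4d+4)H$. Let $p=\Pr[S\ge\ln Z-2\alpha]$. By \eqref{eq:sound},
\[
-\alpha\le p\Delta-2\alpha(1-p),\qquad\text{so}\qquad p\ge\frac{\alpha}{\Delta+2\alpha}.
\]
This bound also holds conditionally on any earlier passes. Perform $\lceil5(\Delta+2\alpha)/\alpha\rceil$ passes in sequence, and let $U$ be the largest result. Then (b) fails with probability at most $e^{-5}<0.01$, and (a) follows from \eqref{eq:complete}. \qed

\begin{remark}
The same requests certify a lower bound on $Z$. Use \eqref{eq:knuth} with predictions proportional to the exponentials of the answers. Accurate answers give $Y\ge e^{-2n\delta}Z$. For arbitrary answers, Markov's inequality shows that the least of $\lceil5/\alpha\rceil$ successive values of $Y$ is at most $e^\alpha Z$ with probability $0.99$. A pinned instance of \BIS{} is again an instance of \BIS. So a program that claims to approximate \BIS{} can be checked on each input in polynomial time, in the sense of Blum and Kannan~\cite{BK95}.
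\end{remark}

\section{Conclusion and Open Problems}

For closed, balanced families that admit a switch into themselves, identity testing with the \coor{} is equivalent to approximate counting. With the \subc{} it is enough to verify an approximate count, and log-supermodularity makes this possible.

We do not know whether Theorem~\ref{thm:equiv} holds with $\FF$ in place of $\FF^+$. Our Ising switch has bounded width but unbounded degree, so Theorem~\ref{thm:ising}(ii) gives no hardness result for bounded-degree graphs. The query complexities of our testers are polynomial, but well above the nearly linear bounds that~\cite{BCSV23} obtains under stronger hypotheses. It would be interesting to know whether Theorem~\ref{thm:subcube} can be achieved with nearly linearly many queries. Finally, the spin distribution of the ferromagnetic Potts model with three or more colors is not log-supermodular in general, and we leave open whether it has a polynomial-time tester with the \subc{}.

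\end{document}
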